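\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\tl}{\tilde{\mathcal{L}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fedapm}{\texttt{FedAPM}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}~}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Rate First, Convergence Second:\\ A Short Proof of the Global Convergence of FedAPM}
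\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), clients with different data often share one part of a model and personalize the rest. \fedapm{} trains such models by an inexact alternating direction method of multipliers (ADMM) with randomly selected clients. The main theorem of Zhu et al.\ (KDD 2025) states that its iterates converge to a stationary point from any initialization. We give a short proof under weaker parameter conditions. One quadratic form shows that the decrease of the Lyapunov function controls the step, the gradients of the selected clients, and their solver tolerances. Counting the rounds that select the client with the largest residual then gives a rate for the Lyapunov values, and the Cauchy--Schwarz inequality turns this rate into convergence of the iterates. Convergence and rates thus come from one argument, with no desingularizing function and no additive error term. The results hold almost surely under client sampling, and surely under full participation.
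\end{abstract}

\noindent\textbf{Keywords:} federated learning, ADMM, client sampling, \L ojasiewicz inequality, global convergence.

\section{Introduction}

Federated learning lets many devices train a model without pooling their data \cite{mcmahan}. When the data differ across devices, it is useful to keep some parameters personal and share only the others \cite{pillutla}. Zhu et al.\ \cite{zhu} proposed \fedapm{} for this setting. It uses ADMM to keep the local copies of the shared parameters together.

The main theorem of \cite{zhu} is its Theorem 2: for smooth coercive losses that are real analytic or semialgebraic, the whole sequence of iterates converges to a stationary point. The proof adapts the Kurdyka--\L ojasiewicz (K\L) framework of \cite{abs}. It passes through a descent lemma, a relative error lemma with an additive error, a series of limit computations, and a finite-length argument that carries the error along. The rates need a second argument, with cases according to the relative orders of the error and the Lyapunov gap. We know of no other proof for \fedapm.

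Our contribution is a shorter route, built on three observations.
\begin{itemize}
\item \textbf{The error term is unnecessary.} The Lyapunov function decreases by enough to pay for the solver tolerance as well. We therefore count the tolerance as part of a client's residual, and obtain one inequality with no additive error.
\item \textbf{One client per round is enough.} A round that selects the client with the largest residual makes as much progress as a full round, up to a constant. A positive fraction of the rounds do this, and the others do no harm.
\item \textbf{The rate implies convergence.} Counting these rounds shows that the Lyapunov gap is $O(t^{-\beta})$ for some $\beta>1$. By Cauchy--Schwarz, the steps are then summable.
\end{itemize}

We prove the main theorem in full, without its conditions $\rho\ge 2L_u$ and $\sigma_i\ge\alpha_iL_v$. The same argument yields the companion Theorems 1 and 3 of \cite{zhu}, whose printed statements need the corrections given in Section~\ref{sec:conv}. We use no lemma of \cite{zhu}. The outside inputs are the \L ojasiewicz inequality, which \cite{zhu} also uses, and the conditional Borel--Cantelli lemma, which is needed only for sampling.

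\section{Related Work}

We first review analyses of federated ADMM, and then the K\L{} arguments on which we draw.

\myparagraph{ADMM-based FL}
Bounding the dual increment by the primal increments is standard for nonconvex ADMM \cite{hong}. Zhou and Li \cite{zhouli} use it in FL with geometrically decreasing tolerances. Our Lyapunov function, including its constant $29$, is theirs as adapted in \cite{zhu}, and we follow these papers in splitting its change by updates and in bounding it below by the objective. Both \cite{zhouli} and the recent \cite{li} assume bounded gaps between the selections of a client, and obtain convergence of the whole sequence in the nonconvex case when an accumulation point is isolated. Descent inequalities valid for every selected set appear in \cite{latafat,feddr}.

\myparagraph{K\L{} analysis}
The usual scheme proves finite length first and rates afterwards \cite{ab,abs,bst}. We borrow the covering of the accumulation set from \cite{bst}, and the scalar recursion for rates is classical \cite{ab}. Sun et al.\ \cite{sun} handle errors by making them a variable of the Lyapunov function, which is close in spirit to our residual. Deducing finite length from polynomial decay of an energy is a device of Colding and Minicozzi \cite{cm} for mean curvature flow.

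\myparagraph{Randomized methods}
Yang et al.\ \cite{yang} develop a general theory of almost sure convergence and rates for monotone randomized algorithms. The preprint \cite{sweeps} proves finite length for randomized proximal linearization. It telescopes a desingularizing function to get summability over the rounds that capture a fixed share of the residual, and then transfers summability to all rounds. Such rounds also appear in \cite{cll}. Applying these approaches to \fedapm{} would first require an estimate like our Lemma~\ref{lem:descent}. We claim no new general principle for randomized methods. What we add is that estimate and the short path from it to all three theorems.

\section{Preliminaries}

We write $[m]:=\{1,\dots,m\}$ and $x_+:=\max\{x,0\}$. All spaces are finite-dimensional and all norms are Euclidean. Client $i\in[m]$ has a weight $\alpha_i>0$, a loss $f_i$, a personalized model $\bv_i$, a local copy $\bu_i$ of the shared model $\bu$, and a dual variable $\bpi_i$. We collect these in $\bV$, $\bU$, $\bPi$ and put $\cP:=(\bV,\bU,\bPi,\bu)$. The gradients of $f_i$ in its two arguments are $\nabla_{\bv}f_i$ and $\nabla_{\bu}f_i$.

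\section{The \fedapm{} Method}

This section recalls the problem and the algorithm from \cite{zhu}.

\subsection{Problem Formulation}

The training problem and its consensus form are
\begin{align}
&\min_{\bV,\bu}\ f(\bV,\bu):=\sum_{i=1}^m\alpha_if_i(\bv_i,\bu),\label{eq:p1}\\
&\min_{\bV,\bU,\bu}\ f(\bV,\bU):=\sum_{i=1}^m\alpha_if_i(\bv_i,\bu_i)\quad\text{s.t. }\bu_i=\bu,\ i\in[m].\label{eq:p2}
\end{align}
For a penalty $\rho>0$, the augmented Lagrangian is $\ml(\cP):=\sum_i\ml_i$, where
\[
\ml_i(\bv_i,\bu_i,\bpi_i,\bu):=\alpha_if_i(\bv_i,\bu_i)+\langle\bpi_i,\bu_i-\bu\rangle+\tfrac{\rho}{2}\|\bu_i-\bu\|^2 .
\]

\subsection{Stationary Points}\label{sec:stat}

\begin{definition}[Stationary point]
A point $\cP$ is stationary for \eqref{eq:p2} if $\sum_i\bpi_i=0$ and, for all $i$,
\[
\bu_i=\bu,\qquad \nabla_{\bv}f_i(\bv_i,\bu_i)=0,\qquad \alpha_i\nabla_{\bu}f_i(\bv_i,\bu_i)+\bpi_i=0 .
\]
\end{definition}

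These equations say exactly that $\nabla\ml(\cP)=0$. Summing the last one over $i$ shows that they imply $\nabla f(\bV,\bu)=0$, so $(\bV,\bu)$ is stationary for \eqref{eq:p1}. They also imply $\ml(\cP)=f(\bV,\bU)=f(\bV,\bu)$.

\subsection{Algorithmic Design}

Fix $\sigma_i>0$ and $\mu_i\in(0,1)$. Start from arbitrary $\bv_i^0,\bu_i^0,\bpi_i^0$ and tolerances $\xi_i^0\ge0$. In round $t$ the server computes
\begin{equation}\label{eq:avg}
\bu^t=\frac1m\sum_{i=1}^m\Bigl(\bu_i^t+\frac1\rho\bpi_i^t\Bigr)=\argmin_{\bu}\ml(\bV^t,\bU^t,\bPi^t,\bu)
\end{equation}
and draws a random set $\cS^t\subseteq[m]$. Each client $i\in\cS^t$ takes a tolerance $0\le\xi_i^{t+1}\le\mu_i\xi_i^t$ and computes $\bv_i^{t+1},\bu_i^{t+1},\bpi_i^{t+1}$, in this order, so that
\begin{align}
&\bv_i^{t+1}\in\argmin_{\bv}\ \alpha_if_i(\bv,\bu_i^t)+\tfrac{\sigma_i}{2}\|\bv-\bv_i^t\|^2,\label{eq:v}\\
&\|\alpha_i\nabla_{\bu}f_i(\bv_i^{t+1},\bu_i^{t+1})+\bpi_i^t+\rho(\bu_i^{t+1}-\bu^t)\|^2\le\xi_i^{t+1},\label{eq:u}\\
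&\bpi_i^{t+1}=\bpi_i^t+\rho(\bu_i^{t+1}-\bu^t).\label{eq:pi}
\end{align}
The other clients keep their variables and tolerances. We write $\cP^t:=(\bV^t,\bU^t,\bPi^t,\bu^t)$.

Let $\cF_t$ be the history just before $\cS^t$ is drawn, so that it determines $\cP^t$ and all $\xi_i^t$. Throughout, random selection means that for some $p>0$,
\begin{equation}\label{eq:sample}
\mathbb{P}(i\in\cS^t\mid\cF_t)\ge p\qquad\text{for all $i$ and $t$.}
\end{equation}

\subsection{Discussions}

In \cite{zhu} the server draws $s$ clients at random, with no distribution specified. Condition \eqref{eq:sample} covers uniform sampling, with $p=s/m$, as well as nonuniform and adaptive sampling. For $s<m$ convergence to a stationary point cannot hold for every selection sequence, because a client that is never selected never moves. The conclusions must therefore be read almost surely. The relative error lemma of \cite{zhu} applies \eqref{eq:v}--\eqref{eq:pi} to all clients in every round, so its proof covers only $s=m$.

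The factor $\alpha_i$ in \eqref{eq:v} is missing from the pseudocode of \cite{zhu}. We follow the text and the proofs of that paper, which include it.

\section{Convergence Analysis}\label{sec:conv}

We number the assumptions and theorems as in \cite{zhu}. All proofs are in Appendix~\ref{app:A}.

\subsection{Main Assumptions}

\begin{assumption}\label{as:tame}
Each $f_i$ is real analytic or semialgebraic.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $f_i$ is continuously differentiable. The gradient $\nabla_{\bv}f_i$ is $L_v$-Lipschitz in $\bv$ and $L_{vu}$-Lipschitz in $\bu$. The gradient $\nabla_{\bu}f_i$ is $L_u$-Lipschitz in $\bu$ and $L_{uv}$-Lipschitz in $\bv$.
\end{assumption}

\begin{assumption}\label{as:coer}
Each $f_i$ is coercive: $f_i(\bv,\bu)\to\infty$ as $\|(\bv,\bu)\|\to\infty$.
\end{assumption}

Our only condition on the hyperparameters is
\begin{equation}\label{eq:par}
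\max\{3\alpha_iL_u,\,3\alpha_iL_{uv}\}\le\rho\le\tfrac{15}{8}\sigma_i,\qquad i\in[m].
\end{equation}

\subsection{Global Convergence}

Define the Lyapunov value and the \emph{residual} of client $i$ by
\[
\tl^t:=\ml(\cP^t)+\sum_{i=1}^m\frac{29\,\xi_i^t}{\rho(1-\mu_i)},
\qquad
r_i^t:=\|\nabla_{(\bv_i,\bu_i,\bpi_i)}\ml(\cP^t)\|^2+\xi_i^t .
\]
Since $\nabla_{\bu}\ml(\cP^t)=0$ by \eqref{eq:avg}, the total residual is
\[
R^t:=\sum_i r_i^t=\|\nabla\ml(\cP^t)\|^2+\sum_i\xi_i^t .
\]
Let $t_0$ be the first $t$ with $\cS^0\cup\dots\cup\cS^{t-1}=[m]$. The first lemma is deterministic.

\begin{lemma}[Sufficient Descent]\label{lem:descent}
Under Assumption~\ref{as:lip} and \eqref{eq:par}, there is a constant $C>0$ such that for all $t\ge t_0$,
\begin{align}
\|\cP^{t+1}-\cP^t\|^2+\sum_{i\in\cS^t}r_i^t&\le C\,(\tl^t-\tl^{t+1}),\label{eq:descent}\\
f(\bV^t,\bu^t)+\frac\rho4\sum_{i=1}^m\|\bu_i^t-\bu^t\|^2&\le\tl^t.\label{eq:lower}
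\end{align}
\end{lemma}

Let $i_t$ be the smallest index that maximizes $r_i^t$, and call round $t$ \emph{greedy} if $i_t\in\cS^t$. By \eqref{eq:descent},
\begin{equation}\label{eq:greedy}
R^t\le mC\,(\tl^t-\tl^{t+1})\qquad\text{in every greedy round }t\ge t_0 .
\end{equation}
The second lemma contains all the probability we need. Under full participation every round is greedy, and the lemma holds trivially for every run.

\begin{lemma}[Greedy Rounds]\label{lem:greedy}
Almost surely:
\begin{itemize}
\item[a)] $t_0<\infty$;
\item[b)] for all large $T$, at least $pT/2$ of the first $T$ rounds are greedy;
\item[c)] if $R^t\to0$ along the greedy rounds, then $R^t\to0$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{as:lip} and~\ref{as:coer} and \eqref{eq:par}, almost surely:
\begin{itemize}
\item[a)] $\{\cP^t\}$ is bounded;
\item[b)] $R^t$, $\nabla f(\bV^t,\bu^t)$, $\nabla_{\bV}f(\bV^t,\bU^t)$ and $\sum_i\nabla_{\bu_i}f(\bV^t,\bU^t)$ tend to zero;
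\item[c)] $\tl^t$, $\ml(\cP^t)$, $f(\bV^t,\bU^t)$ and $f(\bV^t,\bu^t)$ tend to a common finite limit $\ell$.
\end{itemize}
\end{theorem}

Theorem 1 of \cite{zhu} omits coercivity from its statement but uses it in its proof. Assumption~\ref{as:lip} alone is not enough, as $f_1(v,u)=v$ shows. The sum in b) is the quantity that the proof in \cite{zhu} denotes by $\nabla_{\bU}f$. We now state the main theorem.

\begin{theorem}[Main theorem]\label{thm:2}
Under Assumptions~\ref{as:lip} and~\ref{as:coer} and \eqref{eq:par}, almost surely:
\begin{itemize}
\item[a)] every accumulation point $\cP^\infty$ of $\{\cP^t\}$ is stationary for \eqref{eq:p2}, and $(\bV^\infty,\bu^\infty)$ is stationary for \eqref{eq:p1};
\item[b)] if Assumption~\ref{as:tame} also holds, then $\sum_t\|\cP^{t+1}-\cP^t\|<\infty$, so the whole sequence converges to such a point.
\end{itemize}
\end{theorem}

The theorem includes the endpoint $\rho=\frac{15}{8}\sigma_i$, at which the descent constant of \cite{zhu} vanishes.

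\subsection{Convergence Rate}

Put $e_t:=\tl^t-\ell$. For its rates, \cite{zhu} assumes that $\tl$ has the K\L{} property with exponent $\theta\in[0,1)$ and constant $c>0$. Its Proposition 1 treats the tolerances as constants, so the property reads
\begin{equation}\tag{K1}\label{K1}
(\ml(\cP)-\ell)^{2\theta}\le c\,\|\nabla\ml(\cP)\|^2\quad\text{for all $\cP$ near $\cP^\infty$ with $\ml(\cP)>\ell$.}
\end{equation}
Its proofs apply the property in a different form:
\begin{equation}\tag{K2}\label{K2}
e_t^{2\theta}\le c\,\|\nabla\ml(\cP^t)\|^2\quad\text{for all large $t$ with $e_t>0$.}
\end{equation}
We allow either one.

\begin{theorem}\label{thm:3}
Under Assumptions~\ref{as:tame}--\ref{as:coer} and \eqref{eq:par}, the following holds on almost every run that satisfies \eqref{K1} or \eqref{K2}, with constants that may depend on the run.
\begin{itemize}
\item[a)] If $\theta=0$, then $e_t=0$ for all large $t$.
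\item[b)] If $\theta\in(0,\frac12]$, then $e_t=O(\lambda^t)$ for some $\lambda\in(0,1)$.
\item[c)] If $\theta\in(\frac12,1)$, then $e_t=O(t^{-1/(2\theta-1)})$.
\end{itemize}
\end{theorem}

These are the three regimes of \cite{zhu}. Its bound for c) has an unspecified constant and is equivalent to ours. Its bound for b) has an explicit ratio, plus an additive term that does not decay with $t$. That formula is false in general. Appendix~\ref{app:B} gives counterexamples, and proves the formula without the additive term in the setting of the original proof, namely \eqref{K2} with full participation.

\section{Conclusions and Future Work}

The convergence theory of \fedapm{} follows from one descent inequality and a count of greedy rounds. The count uses a power-type \L ojasiewicz inequality, which Assumption~\ref{as:tame} provides. It would be interesting to have an equally short argument for client schedules that violate \eqref{eq:sample} and have unbounded gaps.

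\begin{thebibliography}{99}\small

\bibitem{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116 (2009), 5--16.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{bdl} J. Bolte, A. Daniilidis, and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17 (2007), 1205--1223.

\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146 (2014), 459--494.

\bibitem{cll} Z. Chen, Y. Li, and J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323, 2021.

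\bibitem{cm} T. H. Colding and W. P. Minicozzi II. Uniqueness of blowups and \L ojasiewicz inequalities. \emph{Ann. of Math.} 182 (2015), 221--285.

\bibitem{hong} M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.} 26 (2016), 337--364.

\bibitem{latafat} P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. arXiv:1906.10053, 2019.

\bibitem{li} H. Li, Q. Wang, X. Yan, C. Yan, and D. Han. A multi-step inertial ADMM algorithm for federated learning. arXiv:2610.24536, 2026.

\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.

\bibitem{pillutla} K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. \emph{ICML}, 2022.

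\bibitem{sweeps} \emph{Randomized block and parallel proximal linearization without mandatory sweeps.} Preprint, arXiv:2612.27491, 2026.

\bibitem{shiota} M. Shiota. \emph{Geometry of Subanalytic and Semialgebraic Sets.} Birkh\"auser, 1997.

\bibitem{sun} T. Sun, H. Jiang, L. Cheng, and W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072, 2017.

\bibitem{feddr} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. FedDR: Randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization. arXiv:2103.03452, 2021.

\bibitem{williams} D. Williams. \emph{Probability with Martingales.} Cambridge University Press, 1991.

\bibitem{yang} Z. Yang, L. Jiang, T. Liu, and M.-C. Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438, 2026.

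\bibitem{zhouli} S. Zhou and G. Y. Li. Federated learning via inexact ADMM. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 45 (2023). arXiv:2204.10607.

\bibitem{zhu} S. Zhu, F. Nie, J. Zeng, S. Wang, Y. Sun, Y. Yao, S. Chen, Q. Xu, and C. Yang. FedAPM: Federated learning via ADMM with partial model personalization. \emph{KDD}, 2025. arXiv:2506.04672.

\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:A} proves the two lemmas and the three theorems. Appendix~\ref{app:B} examines the explicit constants of \cite{zhu} and is not used in those proofs.

\section{Convergence}\label{app:A}

\subsection{Two Standard Results}

\begin{fact}[\L ojasiewicz inequality {\cite[Theorem 3.1]{bdl}}]\label{f:loj}
Let $h:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable and subanalytic, and let $\nabla h(\bar x)=0$. Then there are $\theta\in(0,1)$ and $c>0$ such that $|h(x)-h(\bar x)|^{2\theta}\le c\|\nabla h(x)\|^2$ for all $x$ near $\bar x$.
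\end{fact}

Real analytic and semialgebraic functions are subanalytic, and so are finite sums of continuous subanalytic functions \cite{shiota}. Hence Fact~\ref{f:loj} applies to $\ml$ under Assumptions~\ref{as:tame} and~\ref{as:lip}.

\begin{fact}[L\'evy's conditional Borel--Cantelli lemma {\cite[Theorem 12.15]{williams}}]\label{f:levy}
Let $A_t\in\cF_{t+1}$ and $p_t:=\mathbb{P}(A_t\mid\cF_t)$. Almost surely on the event $\{\sum_tp_t=\infty\}$, we have $\sum_{t<T}\mathbf{1}_{A_t}\big/\sum_{t<T}p_t\to1$.
\end{fact}

\subsection{Sufficient Descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \eqref{eq:u} and \eqref{eq:pi}, the bound
\begin{equation}\label{eq:inv}
\|\alpha_i\nabla_{\bu}f_i(\bv_i^t,\bu_i^t)+\bpi_i^t\|^2\le\xi_i^t
\end{equation}
holds just after client $i$ is updated. It persists while the client is idle, so it holds for all $i$ and all $t\ge t_0$.

Fix $t\ge t_0$ and $i$. Write $g:=\alpha_if_i$ and $(\bv,\bw,\bpi,\bu):=(\bv_i^t,\bu_i^t,\bpi_i^t,\bu^t)$, mark values at time $t+1$ by $+$, and set
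\[
x:=\|\bv^+-\bv\|,\qquad y:=\|\bw^+-\bw\|,\qquad z:=\sqrt{\xi_i^t}\big/\rho,\qquad d:=\|\bw-\bu\| .
\]
By \eqref{eq:par}, $\nabla_{\bu}g$ is $\frac\rho3$-Lipschitz in each argument. Hence \eqref{eq:inv} at times $t$ and $t+1$ gives
\begin{equation}\label{eq:dual}
\|\bpi^+-\bpi\|\le\rho\bigl(\tfrac{x+y}{3}+2z\bigr).
\end{equation}

Let $i\in\cS^t$. Its four updates affect only its own terms of the Lyapunov value.
\begin{itemize}
\item The new tolerance lowers them by at least $29\xi_i^t/\rho=29\rho z^2$.
\item Step \eqref{eq:v} lowers them by at least $\frac{\sigma_i}{2}x^2\ge\frac{4}{15}\rho x^2$.
\item Step \eqref{eq:u} lowers them by at least $\rho(\frac13y^2-yz)$. Indeed, $\ml_i(\bv^+,\cdot,\bpi,\bu)$ is $\frac{2\rho}{3}$-strongly convex, and its gradient at $\bw^+$ has norm at most $\rho z$.
\item Step \eqref{eq:pi} raises them by $\|\bpi^+-\bpi\|^2/\rho$.
\end{itemize}
The averaging \eqref{eq:avg} that follows cannot raise $\ml$. So $\tl^t-\tl^{t+1}$ is at least the sum over $i\in\cS^t$ of $\rho Q(x,y,z)$, where
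\[
Q:=29z^2+\tfrac{4}{15}x^2+\tfrac13y^2-yz-\bigl(\tfrac{x+y}{3}+2z\bigr)^2 .
\]
This form is positive definite, because
\begin{equation}\label{eq:sos}
180\,Q=20(x-y-z)^2+2(2x-25z)^2+5(2y-23z)^2+585z^2 .
\end{equation}

For \eqref{eq:descent}, it now suffices to bound its left side by a constant times the sum of $x^2+y^2+z^2$ over $\cS^t$. The increments of a selected client are bounded by $x$, $y$ and \eqref{eq:dual}, and $\bu^{t+1}-\bu^t$ is linear in these increments. For the residual, $\xi_i^t=\rho^2z^2$, and at $\cP^t$,
\begin{equation}\label{eq:grad}
\|\nabla_{\bv_i}\ml\|\le(\sigma_i+\alpha_iL_v)x,\qquad
\|\nabla_{\bpi_i}\ml\|=d\le y+\tfrac{x+y}{3}+2z,\qquad
\|\nabla_{\bu_i}\ml\|\le\rho(z+d).
\end{equation}
The first bound follows from $\nabla_{\bv}g(\bv^+,\bw)=-\sigma_i(\bv^+-\bv)$, the second from \eqref{eq:pi} and \eqref{eq:dual}, and the third from \eqref{eq:inv}. This proves \eqref{eq:descent}.

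Finally, for every $i$ we have $g(\bv,\bu)\le g(\bv,\bw)+\langle\nabla_{\bu}g(\bv,\bw),\bu-\bw\rangle+\frac\rho6d^2$. With \eqref{eq:inv}, this gives
\[
\ml_i(\bv,\bw,\bpi,\bu)\ge g(\bv,\bu)-\rho zd+\tfrac\rho3d^2\ge g(\bv,\bu)+\tfrac\rho4d^2-3\rho z^2 .
\]
The tolerance term of client $i$ is at least $29\rho z^2$, so summing over $i$ proves \eqref{eq:lower}.
\end{proof}

\subsection{Greedy Rounds}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Both $i_t$ and $R^t$ are $\cF_t$-measurable. By \eqref{eq:sample}, the events
\[
\{i\in\cS^t\},\qquad\{i_t\in\cS^t\},\qquad\{i_t\in\cS^t,\ R^t>1/k\}
\]
have conditional probabilities at least $p$, $p$ and $p\,\mathbf{1}_{\{R^t>1/k\}}$. Apply Fact~\ref{f:levy} to these sequences, for every $i\in[m]$ and every integer $k\ge1$. The first two give a) and b). The third shows that if $R^t>1/k$ infinitely often, then this happens in infinitely many greedy rounds, which gives c).
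\end{proof}

From now on we fix a run on which the conclusions of Lemma~\ref{lem:greedy} hold. The rest of the argument is deterministic.

\subsection{Proof of Theorem~\ref{thm:1} and Theorem~\ref{thm:2}a)}

\begin{proof}
Each $f_i$ is continuous and coercive, hence bounded below. By Lemma~\ref{lem:descent}, $\tl^t$ is nonincreasing for $t\ge t_0$ and has a finite limit $\ell$. Then \eqref{eq:lower} and coercivity bound $\bV^t$, $\bu^t$ and $\bU^t$, and \eqref{eq:inv} bounds $\bPi^t$.

By \eqref{eq:greedy} and Lemma~\ref{lem:greedy}c), $R^t\to0$. Thus $\xi_i^t\to0$, $\nabla\ml(\cP^t)\to0$ and $\ml(\cP^t)\to\ell$. So every accumulation point satisfies $\nabla\ml=0$ and $\ml=\ell$, which proves Theorem~\ref{thm:2}a).

By Section~\ref{sec:stat}, at every accumulation point the gradients in Theorem~\ref{thm:1}b) vanish and both objective values equal $\ell$. The remaining limits follow by continuity, since $\{\cP^t\}$ is bounded.
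\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}b)}

We first obtain the rate. Recall that $e_t=\tl^t-\ell$ decreases to $0$ for $t\ge t_0$.

\begin{lemma}[Decay]\label{lem:decay}
In the setting of Theorem~\ref{thm:1}, suppose that for some $\theta\in[\frac12,1)$ and $c>0$,
\begin{equation}\label{eq:loj}
(\ml(\cP^t)-\ell)_+^{2\theta}\le c\,\|\nabla\ml(\cP^t)\|^2\qquad\text{for all large }t .
\end{equation}
Then $e_t$ decays geometrically if $\theta=\frac12$, and $e_t=O(t^{-1/(2\theta-1)})$ if $\theta>\frac12$.
\end{lemma}

\begin{proof}
We may assume that $e_t>0$ for all $t\ge t_0$. Since $\xi_i^t\le R^t\to0$ and $2\theta\ge1$,
\[
e_t\le(cR^t)^{1/(2\theta)}+O(R^t)=O\bigl((R^t)^{1/(2\theta)}\bigr).
\]
By \eqref{eq:greedy}, there is therefore $\gamma\in(0,1)$ such that $e_t-e_{t+1}\ge\gamma e_t^{2\theta}$ in every sufficiently late greedy round. If $\theta=\frac12$, such a round multiplies $e_t$ by at most $1-\gamma$. If $\theta>\frac12$, convexity of $x\mapsto x^{1-2\theta}$ shows that in such a round
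\[
e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\ge(2\theta-1)\,e_t^{-2\theta}(e_t-e_{t+1})\ge(2\theta-1)\gamma .
\]
There are at least $pT/2-O(1)$ such rounds before time $T$, and no round after $t_0$ increases $e_t$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}b)]
The accumulation points form a compact set on which $\nabla\ml=0$ and $\ml=\ell$. Cover it by finitely many open neighborhoods from Fact~\ref{f:loj}. For large $t$, the point $\cP^t$ lies in their union and $|\ml(\cP^t)-\ell|\le1$. Raising the exponents and constants to common values gives \eqref{eq:loj} with some $\theta\in(\frac12,1)$.

By Lemma~\ref{lem:decay}, $e_t=O(t^{-\beta})$ with $\beta:=1/(2\theta-1)>1$. Cauchy--Schwarz and \eqref{eq:descent} now give, for $T\ge t_0$,
\[
\sum_{t=T}^{2T-1}\|\cP^{t+1}-\cP^t\|\le\sqrt{T\cdot Ce_T}=O\bigl(T^{-(\beta-1)/2}\bigr).
\]
The right side is summable over the powers of two. Hence $\{\cP^t\}$ has finite length and converges, and its limit is stationary by part a).
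\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}

\begin{proof}
Let $\theta>0$. Since $\cP^t\to\cP^\infty$ and $\ml(\cP^t)-\ell\le e_t\to0$, each of \eqref{K1} and \eqref{K2} implies \eqref{eq:loj} with exponent $\max\{\theta,\frac12\}$. Lemma~\ref{lem:decay} gives b) and c).

Let $\theta=0$. Since $\nabla\ml(\cP^t)\to0$, \eqref{K2} forces $e_t=0$ for large $t$. Condition \eqref{K1} cannot occur: shifting the $\bu$-component of $\cP^\infty$ by $\boldsymbol{h}\ne0$ raises $\ml$ by $\frac{m\rho}{2}\|\boldsymbol{h}\|^2$, while the gradient tends to $0$ with $\boldsymbol{h}$.
\end{proof}

\section{The Explicit Constants in the Linear Rate}\label{app:B}

With the extrema taken also over $i$, the constants of \cite{zhu} are
\[
a:=\min\Bigl\{\frac{\rho}{60},\ \frac{\sigma_i}{2}-\frac{4\rho}{15}\Bigr\},\qquad
b:=\max\Bigl\{\frac{22\sigma_i^2}{5}+\frac{4\rho^2}{3}+\frac{8\rho}{15},\ \frac{16\rho^2}{3}+2+\frac{8\rho}{15},\ \frac{48+4\rho}{\rho(1-\mu_i)}\Bigr\}.
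\]
Put $q:=bc/(a+bc)$, and let $f^*$ be the minimum in \eqref{eq:p1}. For $\theta\in(0,\frac12]$, Theorem 3b) of \cite{zhu} asserts that for some $t_2$ and all $n\ge1$,
\begin{equation}\label{eq:printed}
e_{t_2+n}\le q^n(\tl^{t_2}-f^*)+(a+bc)\sum_i\xi_i^{t_2-1}.
\end{equation}

\myparagraph{The bound holds under \eqref{K2} with full participation}
Assume $\sigma_i\ge\alpha_iL_v$, as \cite{zhu} does. The last two terms of \eqref{eq:sos} give
\[
180Q-3(y^2+36z^2)\ge17y^2-460yz+3122z^2\ge0 .
\]
So each client lowers the Lyapunov value by at least
\[
\bigl(\tfrac{\sigma_i}{2}-\tfrac{4\rho}{15}\bigr)x^2+\rho Q\ge a(x^2+y^2+36z^2).
\]
By \eqref{eq:grad} and Cauchy--Schwarz, its squared block gradient is at most
\[
4\sigma_i^2x^2+(1+\rho^2)\bigl(\tfrac{x+4y}{3}+3z\bigr)^2
\le4\sigma_i^2x^2+(1+\rho^2)\bigl(\tfrac12x^2+3y^2+108z^2\bigr)
\le b(x^2+y^2+36z^2).
\]
The last step uses $4\sigma_i^2+\frac12\rho^2\le\frac{10}{11}b$, which follows from the first entry of $b$, and $b\ge\max\{6,3+3\rho^2\}$, which follows from the second entry if $\rho\ge1$ and from the third if $\rho\le1$.

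Hence $a\|\nabla\ml(\cP^t)\|^2\le b(e_t-e_{t+1})$. For large $t$, \eqref{K2} then gives $ae_{t+1}\le ae_t\le bc(e_t-e_{t+1})$, that is, $e_{t+1}\le qe_t$. Since $\ell\ge f^*$, \eqref{eq:printed} holds even without its last term.

\myparagraph{The bound can fail under \eqref{K1}}
Take $m=1$, $\alpha_1=1$, $\rho=\sigma_1=1000$ and $f_1(v,u)=\frac\rho6(v^2+u^2)$. All assumptions and parameter conditions of \cite{zhu} hold. Completing the square gives
\[
\ml\le\frac{3}{2\rho}\Bigl((\partial_{v_1}\ml)^2+(\partial_{u_1}\ml+\partial_u\ml)^2\Bigr)+\frac{1}{2\rho}(\partial_u\ml)^2\le\frac4\rho\|\nabla\ml\|^2,
\]
so \eqref{K1} holds at $0$ with $\theta=\frac12$ and $c=4/\rho$. The run $\cP^t=0$, $\xi_1^t=\mu_1^t/2$ is admissible. It has $e_t=K\xi_1^t$, where $K:=29/(\rho(1-\mu_1))$. For any $t_2$, \eqref{eq:printed} becomes
\[
\mu_1^n\le q^n+\frac{a+bc}{K\mu_1}.
\]
Choose $\mu_1=1-\frac1{2n}$ and let $n\to\infty$. The left side tends to $\exp(-\frac12)>0.6$. The right side tends to
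\[
\exp\Bigl(-\frac{\rho^3}{480(48+4\rho)}\Bigr)+\frac{4(48+4\rho)}{29\rho}<0.56 .
\]
So \eqref{eq:printed} fails for this choice of $\mu_1$ when $n$ is large.

\myparagraph{The ratio $q$ can fail under sampling}
Take $m\ge2$, $\alpha_i=1/m$, $f_i(v,u)=\frac m2v^2+\frac14u^2$, $\rho=\sigma_i=1$ and $\mu_i=\frac12$. Use exact solves ($\xi_i^t=0$), start from $v_i^0=1$ and $u_i^0=\pi_i^0=0$, and select one client uniformly in each round. Each selection halves that client's $v_i$ and changes nothing else. Thus, almost surely, $e_t=\frac12\sum_i(v_i^t)^2=\frac12\|\nabla\ml(\cP^t)\|^2$. So \eqref{K2} holds with $\theta=c=\frac12$, and $q<1$ does not depend on $m$. After $t$ rounds some client has been selected at most $t/m$ times, so $e_t\ge\frac12\,4^{-t/m}$. This contradicts \eqref{eq:printed} once $4^{-1/m}>q$.

\end{document}
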